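# Minimax-Optimal Thompson Sampling for Combinatorial Semi-Bandits without Monotonicity: From a Shared Seed to Rationed Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling (TS) for combinatorial semi-bandits draws a posterior sample for each of $m$ base arms and plays the super arm that is best for the sample. Jin, Zhao, Tan and Gu (2026) generate all samples from one seed. Their algorithm, CTS³, keeps every posterior marginal exact and has regret $\tilde O(B\sqrt{mkk^*T})$ for monotone $B$-Lipschitz rewards. Here $k$ and $k^*$ are the sizes of the largest and of the optimal super arm. They ask whether the factor $\sqrt{k^*}$ can be removed and whether approximation oracles can be used.

We show that CTS³ must pay the factor $\sqrt{k^*}$, up to a logarithm, even for weighted linear rewards. We then give a different coupling of the same exact marginals, *Combinatorial Thompson Sampling with Rationed quantiles* (CTS-R). After initialization, its regret is
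$$O\Big(\min\Big\{B\sqrt{mkT},\ \frac{B^2mk}{\Delta_{\min}}\log\Big(e+\frac{T\Delta_{\min}^2}{B^2mk}\Big)\Big\}\Big).$$
Both rates are optimal up to universal constants. The bound does not require monotonicity, and it holds for approximation regret under any approximation oracle. For monotone rewards, round $t$ uses $O(m\log t)$ oracle calls. For non-monotone rewards it uses exponentially many, and we prove that TS with black-box access to the reward needs exponentially many.

**Keywords:** Combinatorial semi-bandits, Thompson Sampling, couplings, minimax regret

## 1. Introduction

In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback (Chen et al., 2013), a learner repeatedly chooses a feasible subset of $m$ base arms, called a super arm, and sees the outcome of each member. The expected reward $r(S,\boldsymbol\mu)$ of a super arm $S$ is a possibly non-linear function of the unknown means $\boldsymbol\mu$.

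Combinatorial Thompson Sampling (CTS) samples the base arms' posteriors independently. Its regret is logarithmic in $T$ for all Lipschitz rewards, but can be exponential in $k^*$ (Wang and Chen, 2018). Jin et al. (2026) showed that changing only the coupling of the samples removes the exponential term for monotone rewards. Their algorithm CTS³ draws one seed $X_t\sim\mathcal N(0,1)$ and calls an exact oracle at $\theta_i=\hat\mu_i+X_t/\sqrt{N_i}$. Their main theorem bounds its regret by $2m\Delta_{\max}$ plus
$$\tilde O\big(B^2mkk^*/\Delta_{\min}\big)\qquad\text{or}\qquad\tilde O\big(B\sqrt{mkk^*T}\big).$$
The lower bounds contain neither $k^*$ nor the extra logarithms. The theorem also excludes the non-monotone rewards that Wang and Chen allow. This raises the following question.

> *Can Thompson Sampling with exact posterior marginals attain the optimal regret for all Lipschitz rewards?*

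### 1.1. Why CTS³ Cannot Remove $\sqrt{k^*}$

Among the $k^*$ base arms of the optimal super arm, one typically has a first observation near the $1/k^*$ quantile. That arm looks acceptable only when the seed falls in its top $1/k^*$ fraction.

Under CTS³, such a seed also lifts every other arm. A suboptimal super arm may then win these rare rounds, so the underestimated arm receives a high sample but is not played. If the competitors are themselves played only on rare seeds, ruling them out takes about $k^*$ times longer than usual. Theorem 4.2 turns this into a lower bound.

### 1.2. Our Contributions

We answer the question affirmatively. CTS-R treats each part of an arm's posterior as a budget, which is charged only for samples under which that arm is played.

- **Optimal regret.** We remove $k^*$ from both bounds of Jin et al. (2026). We also remove every logarithm from the worst-case bound, and all but the necessary one from the instance-dependent bound (Theorem 4.1). The algorithm does not need to know $T$ or $B$.
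- **Fewer assumptions.** The same bounds hold without monotonicity and with an $\alpha$-approximation oracle.
- **Lower bounds.** CTS³ can incur regret $\Omega(\sqrt{mkk^*T}/\log k^*)$, so the coupling has to change (Theorem 4.2). Without monotonicity, exponentially many reward queries are necessary (Proposition 4.3).

**Table 1:** TS algorithms for CMABs, with $B=1$ and with constants and initialization omitted. The first two rows assume independent outcomes, which permits a smaller coefficient of $\log T$.

| Algorithm | Exact marginals | Rewards | Regret |
|---|---|---|---|
| CTS (Wang and Chen, 2018) | yes | Lipschitz | $\log T$ term plus a term exponential in $k^*$ |
| BG-CTS (Zhang and Combes, 2024) | no | linear | $\log T$ term plus $\mathrm{poly}(m,k,1/\Delta_{\min})$ |
| CL-SG (Huang et al., 2026) | no | linear | $\sqrt{mkT}\log T$ |
| CTS³ (Jin et al., 2026) | yes | monotone Lipschitz | $\min\{\sqrt{mkk^*T},\,mkk^*/\Delta_{\min}\}\cdot\mathrm{polylog}$ |
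| **CTS-R** | yes | Lipschitz | $\min\{\sqrt{mkT},\,\frac{mk}{\Delta_{\min}}\log(e+\frac{T\Delta_{\min}^2}{mk})\}$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. After round $t$, arm $i$ has $N_i(t)$ observations, with mean $\hat\mu_i(t)$. The mean of its first $n$ observations is $\hat\mu_{i,n}$.

## 2. Preliminaries

### 2.1. Combinatorial Semi-Bandits

We use the model of Jin et al. (2026). The family $\mathcal I$ of super arms covers $[m]$, and $k=\max_{S\in\mathcal I}|S|$. In round $t$ the learner plays $S(t)\in\mathcal I$ and observes $Z_i(t)$ for $i\in S(t)$.

Given the history $\mathcal F_{t-1}$ and the learner's current randomness, $Z_i(t)\sim\mathcal N(\mu_i,1)$. Outcomes within a round may be arbitrarily dependent. The successive observations of one arm, extended by fresh draws if necessary, are therefore i.i.d.

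**Assumption 2.1.** The expected reward of $S$ is $r(S,\boldsymbol\mu)$, where $r(S,\cdot)$ depends only on the coordinates in $S$.

**Assumption 2.2 (Bounded smoothness).** $|r(S,\boldsymbol\theta)-r(S,\boldsymbol\theta')|\le B\sum_{i\in S}|\theta_i-\theta'_i|$ for all $S,\boldsymbol\theta,\boldsymbol\theta'$.

Let $V(\boldsymbol\theta)=\max_{S\in\mathcal I}r(S,\boldsymbol\theta)$. Fix $S^*$ attaining $V(\boldsymbol\mu)$, and let $k^*=|S^*|$.

**Assumption 2.3 (Oracle).** The learner can evaluate $r$. For some $\alpha\in(0,1]$, it has a measurable map $\mathrm{Oracle}:\mathbb R^m\to\mathcal I$ with $r(\mathrm{Oracle}(\boldsymbol\theta),\boldsymbol\theta)\ge\alpha V(\boldsymbol\theta)$ for all $\boldsymbol\theta$.

We call $r$ *monotone* if each $r(S,\cdot)$ is non-decreasing in every coordinate. We use monotonicity only to save computation.

**Objective.** Define
$$\Delta_S=\big(\alpha V(\boldsymbol\mu)-r(S,\boldsymbol\mu)\big)^+,\qquad R(T)=\sum_{t=1}^T\Delta_{S(t)}.$$
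Let $\Delta_{\max}$ be the largest gap and $\Delta_{\min}$ the smallest positive gap. For $\alpha=1$, $R(T)$ is the usual regret. For $\alpha<1$, it is at least the usual $\alpha$-approximation regret.

### 2.2. Discussion on Possible Ways to Remove $\sqrt{k^*}$

**Changing the marginals.** Jin et al. (2026) conjecture that inflating the variance by $\log k$ would suffice. For linear rewards, Huang et al. (2026) combine a shared seed with inflation of order $\log t$ and obtain regret $O(\sqrt{mkT}\log T)$. Such samples no longer follow the posterior.

**Optimizing the coupling.** Couplings that maximize an expected maximum under given marginals go back to Meilijson and Nádas (1979) and Natarajan et al. (2009). In the latter construction, an alternative is in its upper tail exactly when it is chosen. Li et al. (2024) use it to realize regularized-leader algorithms for ordinary bandits as perturbed-leader algorithms.

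We borrow the principle of aligning an arm's tail with its selection. Those constructions concern linear objectives, whereas ours is a greedy procedure that works with a black-box reward.

**Our aim.** We keep the requirement of Jin et al. (2026) that each sample has its exact posterior law. The played super arm must be optimal for the sampled vector, up to the oracle's factor $\alpha$.

## 3. Thompson Sampling with Rationed Quantiles

As in CTS³, the first $t_0\le m$ rounds observe every base arm at least once. Fix $t>t_0$, and write $\hat\mu_i=\hat\mu_i(t-1)$ and $\sigma_i=N_i(t-1)^{-1/2}$. Under a flat prior, the posterior of arm $i$ is $\mathcal N(\hat\mu_i,\sigma_i^2)$.

**Cells and labels.** Choose $0=q_0<\dots<q_J=1$. Cell $j\in[J]$ is the interval $(q_{j-1},q_j)$, of length $w_j$. From one seed $W\sim\mathrm{Unif}(0,1)$, define
$$x_0=\Phi^{-1}(W),\qquad x_j=\Phi^{-1}(q_{j-1}+Ww_j)\quad(j\in[J]).$$
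For every measurable $f\ge0$ and $X\sim\mathcal N(0,1)$,
$$\mathbb E f(x_0)=\mathbb E\sum_{j=1}^Jw_jf(x_j)=\mathbb Ef(X).\tag{3.1}$$
A label vector $\ell\in\{0,\dots,J\}^m$ specifies the parameter $\boldsymbol\theta[\ell]=(\hat\mu_i+\sigma_ix_{\ell_i})_{i\in[m]}$. The all-zero label vector gives the CTS³ sample.

**Search.** Given non-empty label sets $A_1,\dots,A_m$, the routine Search returns $S\in\mathcal I$ and $\ell\in\prod_iA_i$ with
$$r(S,\boldsymbol\theta[\ell])\ge\alpha\max_{\tilde\ell\in\prod_iA_i}V(\boldsymbol\theta[\tilde\ell]).\tag{3.2}$$
There are two modes.

- *General mode.* Take $J=t^2$ and $q_j=j/J$. Search calls the oracle at every $\ell\in\prod_iA_i$ and keeps the pair with the largest reward.
- *Monotone mode*, for monotone $r$. Take $J=1+\lceil2\log_2t\rceil$ and $q_j=1-2^{-j}$ for $j<J$, so that $w_J\le t^{-2}$. Search gives each arm the label $j\in A_i$ with the largest $x_j$ and calls the oracle once.

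---

**Algorithm 1: CTS-R, round $t>t_0$.** Let $\eta=k/m$.

1. Draw $W$. Start with an empty menu, total weight $\Lambda=0$, and $a_{ij}=0$ for all $i\in[m]$, $j\in[J]$.
2. While $\Lambda<1$:
   - Let $A_i=\{0\}\cup\{j\in[J]:a_{ij}<\eta w_j\}$ and $(S,\ell)=\mathrm{Search}(A_1,\dots,A_m)$.
   - Reset $\ell_i=0$ for every $i\notin S$.
   - Add $(S,\ell)$ to the menu with weight $\lambda=\min\{1-\Lambda,\ \min_{i:\ell_i\ne0}(\eta w_{\ell_i}-a_{i\ell_i})\}$, where $\min\emptyset=\infty$.
   - Add $\lambda$ to $\Lambda$, and to $a_{i\ell_i}$ for every $i$ with $\ell_i\ne0$.
3. *Menu draw.* Draw $(S',\ell')$ from the menu according to the weights.
4. *Balancing draw.* Independently draw $j^\circ\in[J]$ with probabilities $(w_j)$, and $U\sim\mathrm{Unif}(0,1)$. Set $\ell''_i=j^\circ$ if $Uw_{j^\circ}>a_{ij^\circ}$, and $\ell''_i=0$ otherwise. Let $S''$ be the better of $\mathrm{Oracle}(\boldsymbol\theta[\ell''])$ and $S'$ under $\boldsymbol\theta[\ell'']$.
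5. Use a fair coin to set $(S(t),\boldsymbol\theta(t))$ to $(S',\boldsymbol\theta[\ell'])$ or $(S'',\boldsymbol\theta[\ell''])$. Play $S(t)$ and update the counts and means.

---

From now on, $a_{ij}$ denotes its final value, and $A_i$ is computed from these final values. Cell $j$ is *exhausted* for arm $i$ if $a_{ij}=\eta w_j$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the current $W$. The menu is $\mathcal G_t$-measurable.

**Proposition 3.1.** *Given $\mathcal F_{t-1}$, each $\theta_i(t)$ has law $\mathcal N(\hat\mu_i,\sigma_i^2)$. Moreover, $r(S(t),\boldsymbol\theta(t))\ge\alpha V(\boldsymbol\theta(t))$. In monotone mode, round $t$ makes at most $mJ+2=O(m\log t)$ oracle calls.*

*Proof.* Given $\mathcal G_t$ and $j\ge1$, we have $\ell'_i=j$ with probability $a_{ij}$, and $\ell''_i=j$ with probability $w_j-a_{ij}$. The label actually used is thus $j$ with probability $w_j/2$, and $0$ with probability $1/2$. These probabilities do not depend on $W$, so (3.1) gives the first claim.

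Resetting labels outside $S$ leaves $r(S,\boldsymbol\theta[\ell])$ unchanged and keeps $\ell$ in the product set that was searched. Hence (3.2) gives the second claim for $S'$. For $S''$ it holds by construction.

Every pass of the loop except possibly the last exhausts a new pair $(i,j)$, which gives the third claim. ∎

## 4. Regret Analysis of CTS-R

### 4.1. Technical Challenges and the Proof Outline

Jin et al. (2026) wait for all arms of $S^*$ to be optimistic at once. The worst arm determines the waiting time, and this is the source of their factor $k^*$. Our proof uses no joint event. Let $d_i$ be the distance from $\mu_i$ to the closest value still available to arm $i$. By (3.2), every menu entry has sampled reward at least $\alpha V(\boldsymbol\mu)-B\sum_{i\in S^*}d_i$, so underestimation can be treated one arm at a time.

**Underestimation (term ♠).** If $d_i$ is large, the cells around $\mu_i$ are exhausted. Only menu entries containing arm $i$ spend its budget. Hence arm $i$ is played with probability at least of order $\eta$ times the posterior mass within distance $d_i$ of $\mu_i$, whatever the other arms do. The factor $1/\eta=m/k$ is affordable because $S^*$ has at most $k$ arms.

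**Overestimation (term ♡).** The menu favours extreme samples, which could cost a logarithmic factor. The cap $\eta w_j$ prevents this. Summed over all $m$ arms, the menu uses at most $kw_j$ of cell $j$, as much as $k$ ordinary samples would.

**The balancing draw.** This draw restores the marginals and need not be optimistic. Its sampled reward falls short of that of $S'$ by at most a multiple of the posterior widths of the arms in $S'$. These widths shrink because $S'$ is played with probability at least $1/2$.

### 4.2. Main Theorem

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold. Run CTS-R in general mode, or in monotone mode if $r$ is monotone. There is a universal constant $C$ such that, for every $T$,*
$$\mathbb E[R(T)]\le m\Delta_{\max}+C\,\frac{B^2mk}{\Delta_{\min}}\log\Big(e+\frac{T\Delta_{\min}^2}{B^2mk}\Big)\tag{4.1}$$
*and*
$$\mathbb E[R(T)]\le m\Delta_{\max}+C\,B\sqrt{mkT}.\tag{4.2}$$

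**Comparison with prior work.** The setting of Theorem 4.1 of Jin et al. (2026) is the case of monotone $r$ and $\alpha=1$. There, (4.1) and (4.2) gain factors of $k^*$ and $\sqrt{k^*}$ respectively, in addition to polylogarithmic factors. Compared with Huang et al. (2026), (4.2) saves a factor $\log T$ and needs neither linearity nor variance inflation. Their result covers sleeping arms, which we do not treat.

**Optimality.** Suppose $m/k\ge2$ is an integer. Following Kveton et al. (2015), take $m/k$ disjoint super arms of size $k$, identical outcomes within each, and $r(S,\boldsymbol\theta)=B\sum_{i\in S}\theta_i$. This is an $m/k$-armed Gaussian bandit scaled by $Bk$.

For $n$ Gaussian arms, the minimax regret is $\Omega(\sqrt{(n-1)T})$ when $T\ge n$. If all suboptimal arms have gap $\Delta$, consistent policies satisfy $\liminf\mathbb E[R(T)]/\log T\ge2(n-1)/\Delta$ (Lattimore and Szepesvári, 2020, Chapters 15–16). Rescaling gives $\Omega(B\sqrt{mkT})$ and $\Omega(B^2mk\log T/\Delta_{\min})$, which match (4.2) and (4.1).

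No sharper analysis of CTS³ could give (4.2), as the next result shows.

**Theorem 4.2.** *There are universal constants $c,\kappa_0>0$ with the following property. Let $k\ge k^*\ge\kappa_0$ with $k$ even, and let $m=k^*+Mk$ for an integer $M\ge1$. For every sufficiently large $T$, there is an instance with $r(S,\boldsymbol\theta)=\sum_{i\in S}c_i\theta_i$, $c_i\in(0,1]$ and $\Delta_{\max}\le1$ on which CTS³, initialized with a shortest covering sequence, satisfies*
$$\mathbb E[R(T)]\ge c\,\sqrt{mkk^*T}\big/\log k^*.$$

General mode makes up to $(t^2+1)^m$ oracle calls per search. Some exponential cost is unavoidable.

**Proposition 4.3.** *Let $\alpha=1$. Consider an algorithm that initializes with a shortest covering sequence and afterwards plays a maximizer of $r(\cdot,\boldsymbol\theta(t))$, for vectors $\boldsymbol\theta(t)$ of its choice. Suppose it accesses $r$ only through at most $Q$ oracle calls and evaluations in $T$ rounds. If $Q+T\le\pi^{k/2}/2$, there is an instance with $m=k+1$, $B=1$ and $\Delta_{\min}=\Delta_{\max}=1/4$ on which $\mathbb E[R(T)]\ge(T-2)/8$.*

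**Remark 4.4.** For $\alpha<1$, $S(t)$ is an $\alpha$-approximate solution for $\boldsymbol\theta(t)$, but it need not equal $\mathrm{Oracle}(\boldsymbol\theta(t))$. Theorem 4.1 is therefore consistent with the linear-regret example of Wang and Chen (2018) for approximation oracles.

## 5. Conclusion and Future Work

Exact posterior marginals are compatible with optimal regret for all Lipschitz rewards, provided the coupling may depend on the reward. The comonotone coupling of CTS³ cannot reach this rate. Two questions remain.

- **Fewer oracle calls.** CTS³ makes one call per round, while monotone CTS-R makes $O(m\log t)$. Can (4.2) be attained with exact marginals and $O(1)$ calls?
- **Other posteriors.** The construction of Section 3 applies to any family of quantile functions, but our regret analysis is specific to Gaussian ones.

## References

- S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *JACM*, 2017.
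- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.
- W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013.
- Z. Huang, B. Hu and J. Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277, 2026.
- T. Jin, P. Xu, J. Shi, X. Xiao and Q. Gu. MOTS: Minimax optimal Thompson sampling. *ICML*, 2021.
- T. Jin, H. Zhao, V. Y. F. Tan and Q. Gu. Avoiding exp($k^*$) scaling for Thompson sampling in combinatorial semi-bandits: From multiple seeds to a single seed. *COLT*, PMLR 336:3825–3855, 2026.
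- F. Kong, Y. Yang, W. Chen and S. Li. The hardness analysis of Thompson sampling for combinatorial semi-bandits with greedy oracle. *NeurIPS*, 2021.
- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- M. Li, D. Kuhn and B. Taşkesen. Optimism in the face of ambiguity principle for multi-armed bandits. arXiv:2409.20440, 2024.
- M. McKay, R. Beckman and W. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 1979.
- I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 1979.
- P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.
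- K. Natarajan, M. Song and C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science*, 2009.
- P. Perrault. When combinatorial Thompson sampling meets approximation regret. arXiv:2302.11182, 2023.
- Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017.
- S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. *ICML*, 2018.
- Z. Ye, R. Wang, X. Liu and S. Li. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247, 2025.
- R. Zhang and R. Combes. Thompson sampling for combinatorial bandits: Polynomial regret and mismatched sampling paradox. *NeurIPS*, 2024.

## Appendix A. Related Work

**Combinatorial semi-bandits.** For bounded linear rewards, mirror descent attains $O(\sqrt{mkT})$ (Audibert et al., 2014), and UCB attains $O(mk\log T/\Delta_{\min})$ (Kveton et al., 2015). Ye et al. (2025) obtain $O(\sqrt{mkT}\log k)$ with an index policy under a cardinality constraint. These methods do not sample from a posterior.

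**Thompson Sampling.** For ordinary bandits, Jin et al. (2021) reach the minimax rate with clipped samples. Kong et al. (2021) and Perrault (2023) analyze CTS with approximation oracles of particular forms.

**Techniques.** Our cells are a stratification in the spirit of McKay et al. (1979), and the greedy spending resembles the eating procedure of Bogomolnaia and Moulin (2001). The analysis uses per-arm slack as in Wang and Chen (2017), thresholds and peeling as in MOSS (Audibert and Bubeck, 2009), and inverse-probability charging as in Agrawal and Goyal (2017).

## Appendix B. Proof of Theorem 4.1

Sums over $t$ run from $t_0+1\ge2$ to $T$, and we often omit the index $t$. Fix $\varepsilon>0$. The following quantities appear only in the analysis:
$$K=e+\eta T\varepsilon^2,\qquad L=\log K,\qquad s_n=\max\Big\{1,\frac1{\varepsilon\sqrt n}\Big\},$$
$$y_n=\sqrt{8\log(Ks_n)},\qquad \beta_n=\frac{y_n}{\sqrt n}.$$
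Note that $L\ge1$, $y_n^2\ge8$, $\beta_n$ is decreasing, and
$$T\varepsilon/K\le1/(\eta\varepsilon).\tag{B.1}$$
The three lemmas of this appendix are proved in Appendix C.

**Lemma B.1.**

(a) $\sum_{n\ge1}(\beta_n-\varepsilon)^+\le14L/\varepsilon$.

(b) For $g\ge0$ and $n\ge1$, $\ (g/\sqrt n-\varepsilon)^+\le(\beta_n-\varepsilon)^++(2\varepsilon/K)e^{g^2/4}$.

(c) For every arm $i$, $\ \mathbb E\sup_{n\ge1}(|\hat\mu_{i,n}-\mu_i|-\beta_n)^+\le9\varepsilon/K$.

### Regret decomposition

In round $t$, define
$$h_i=|\hat\mu_i-\mu_i|,\qquad g_i=\max\{|x_0|,|x_{j^\circ}|,|x_{\ell'_i}|\},$$
$$d_i=\begin{cases}\min_{j\in A_i}|\mu_i-\hat\mu_i-\sigma_ix_j|&\text{in general mode},\\ \min_{j\in A_i}(\mu_i-\hat\mu_i-\sigma_ix_j)^+&\text{in monotone mode}.\end{cases}$$
Let $\ell^*$ attain these minima. Then $r(S^*,\boldsymbol\theta[\ell^*])\ge V(\boldsymbol\mu)-B\sum_{i\in S^*}d_i$. In general mode this is Assumption 2.2. In monotone mode, first replace $\boldsymbol\theta[\ell^*]$ by its coordinatewise minimum with $\boldsymbol\mu$.

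The label sets only shrink during the loop, so $\ell^*$ was available in every pass. By (3.2),
$$r(S',\boldsymbol\theta[\ell'])\ge\alpha V(\boldsymbol\mu)-B\sum_{i\in S^*}d_i.$$
Both $|x_{\ell'_i}|$ and $|x_{\ell''_i}|$ are at most $g_i$. The choice of $S''$ therefore gives
$$r(S'',\boldsymbol\theta[\ell''])\ge r(S',\boldsymbol\theta[\ell''])\ge r(S',\boldsymbol\theta[\ell'])-2B\sum_{i\in S'}\sigma_ig_i.$$
Coordinate $i$ of either sampled vector is within $h_i+\sigma_ig_i$ of $\mu_i$. Hence
$$\Delta_{S'}/B\le\sum_{i\in S^*}d_i+\sum_{i\in S'}(h_i+\sigma_ig_i),$$
$$\Delta_{S''}/B\le\sum_{i\in S^*}d_i+\sum_{i\in S''}(h_i+\sigma_ig_i)+2\sum_{i\in S'}\sigma_ig_i.$$
Subtract $2\varepsilon$ from each $d_i$, and $\varepsilon$ from each $h_i$ and each $\sigma_ig_i$. This removes at most $6k\varepsilon$ from either right-hand side. Now take positive parts and average over the coin, which is independent of all these quantities. This gives
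$$\mathbb E\sum_t(\Delta_{S(t)}-6Bk\varepsilon)^+\le B(\spadesuit+\heartsuit),\tag{B.2}$$
where
$$\spadesuit=\sum_{i\in S^*}\mathbb E\sum_t(d_i-2\varepsilon)^+,\qquad\heartsuit=\mathbb E\sum_t\sum_{i\in S(t)}\big[(h_i-\varepsilon)^++3(\sigma_ig_i-\varepsilon)^+\big].$$

### Bounding term ♠

Fix $i\in S^*$. In round $t$, put
$$\xi_t=\frac{\mu_i-\hat\mu_i}{\sigma_i},\qquad D_t=\frac{d_i}{\sigma_i},\qquad\rho_t=\Phi(\xi_t+D_t)-\Phi(\xi_t-D_t).$$
Thus $\rho_t$ is the posterior mass within distance $d_i$ of $\mu_i$.

**Step A: Posterior mass is paid for by plays.**

**Lemma B.2.** In both modes, $\rho_t\le\frac4\eta\mathbb P(i\in S(t)\mid\mathcal G_t)+\frac2{t^2}$. Consequently, for measurable functions $f_n\ge0$ and $X\sim\mathcal N(0,1)$,
$$\mathbb E\sum_t\rho_t\,f_{N_i(t-1)}(\xi_t)\le\frac6\eta\sum_{n\ge1}\mathbb Ef_n(X).$$

**Step B: Distance is controlled by posterior mass.**

**Lemma B.3.** Let $u\ge0$, $b,y>0$, $\bar x\ge1$ and $0\le D\le u+\bar x$. Put $\rho=\Phi(u+D)-\Phi(u-D)$. Then
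$$(D-2b)^+\le(u-y)^++\frac{\rho\,\mathbb 1\{u>b\}}{\phi(\min\{u-b,y\})}+\frac32\rho\,(\bar x-b)^+.$$

Let $n=N_i(t-1)$. We apply the lemma with
$$u=|\xi_t|,\qquad D=D_t,\qquad b=\varepsilon\sqrt n,\qquad y=y_n,\qquad \bar x=\max\{1,|x_0|\}.$$
The condition on $D$ holds because label $0$ is always available, and $\rho=\rho_t$ by symmetry. Divide by $\sqrt n$, and bound the last term using Lemma B.1(b) and $\rho_t\le1$. We obtain
$$(d_i-2\varepsilon)^+\le(h_i-\beta_n)^++\frac{3\varepsilon}Ke^{\bar x^2/4}+\rho_tf_n(\xi_t),\tag{B.3}$$
where
$$f_n(\xi)=\frac{\mathbb 1\{|\xi|>\varepsilon\sqrt n\}}{\sqrt n\,\phi(\min\{|\xi|-\varepsilon\sqrt n,\,y_n\})}+\frac32(\beta_n-\varepsilon)^+.$$

**Step C: Summing over rounds.** By Lemma B.1(c) and (B.1), the first term of (B.3) contributes at most $9/(\eta\varepsilon)$. Since $\mathbb Ee^{\bar x^2/4}\le e^{1/4}\sqrt2<2$, the second contributes at most $6/(\eta\varepsilon)$.

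For the third term, use $\phi(v+b)\le e^{-b^2/2}\phi(v)$ for $v\ge0$, together with $\bar\Phi(y)\le\phi(y)/y$:
$$\int_0^\infty\frac{2\phi(v+b)}{\phi(\min\{v,y_n\})}\,dv\le2e^{-b^2/2}\Big(y_n+\frac1{y_n}\Big)\le3y_ne^{-b^2/2}.$$
It follows that
$$\mathbb Ef_n(X)\le3\beta_ne^{-n\varepsilon^2/2}+\tfrac32(\beta_n-\varepsilon)^+\le\tfrac92(\beta_n-\varepsilon)^++3\varepsilon e^{-n\varepsilon^2/2}.$$
By Lemma B.1(a), $\sum_n\mathbb Ef_n(X)\le(63L+6)/\varepsilon\le69L/\varepsilon$. Lemma B.2 then bounds the third contribution by $414L/(\eta\varepsilon)$. Summing over $i\in S^*$ and using $k^*/\eta\le m$ gives
$$\spadesuit\le429\,mL/\varepsilon.\tag{B.4}$$

### Bounding term ♡

Each arm is played at most once at each value of its count. Therefore
$$\mathbb E\sum_t\sum_{i\in S(t)}(h_i-\varepsilon)^+\le m\int_\varepsilon^\infty\sum_{n\ge1}2e^{-nv^2/2}\,dv\le m\int_\varepsilon^\infty\frac4{v^2}\,dv=\frac{4m}\varepsilon.$$
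Next, $|S(t)|\le k$, $a_{ij}\le\eta w_j$ and (3.1) give
$$\mathbb E\sum_{i\in S(t)}e^{g_i^2/4}\le k\,\mathbb Ee^{x_0^2/4}+k\,\mathbb Ee^{x_{j^\circ}^2/4}+\mathbb E\sum_{i=1}^m\sum_{j=1}^Ja_{ij}e^{x_j^2/4}\le3\sqrt2\,k.$$
By Lemma B.1(a), Lemma B.1(b) and (B.1),
$$\mathbb E\sum_t\sum_{i\in S(t)}(\sigma_ig_i-\varepsilon)^+\le\frac{14mL}\varepsilon+\frac{6\sqrt2\,kT\varepsilon}K\le\frac{23mL}\varepsilon.$$
Hence $\heartsuit\le73\,mL/\varepsilon$.

### Combining the bounds

For any $\delta>0$, take $\varepsilon=\delta/(6Bk)$ in (B.2). The bounds on ♠ and ♡ give
$$\mathbb E\sum_t(\Delta_{S(t)}-\delta)^+\le3012\,\frac{B^2mk}\delta\log\Big(e+\frac{T\delta^2}{36B^2mk}\Big).$$
Initialization costs at most $m\Delta_{\max}$. For (4.1), take $\delta=\Delta_{\min}/2$ and use $\Delta_S\le2(\Delta_S-\delta)^+$. For (4.2), take $\delta=B\sqrt{mk/T}$ and use $\Delta_S\le\delta+(\Delta_S-\delta)^+$. ∎

## Appendix C. Proof of Supporting Lemmas

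**Proof of Lemma B.1.** (a) We have
$$(\beta_n-\varepsilon)^+\le\big(\sqrt{8L/n}-\varepsilon\big)^++\sqrt{8\log(s_n)/n}.$$
Both terms are non-increasing in $n$, so their sums are at most their integrals over $n\in(0,\infty)$. The first integral is $8L/\varepsilon$. Substituting $v=\varepsilon\sqrt n$, the second is
$$\frac2\varepsilon\int_0^1\sqrt{8\log(1/v)}\,dv=\frac{\sqrt{8\pi}}\varepsilon<\frac6\varepsilon.$$

(b) The case $g\le y_n$ is immediate. For $g>y_n$, use $1/\sqrt n\le\varepsilon s_n$ and $g\le2e^{g^2/8}$:
$$g/\sqrt n\le2\varepsilon s_ne^{-y_n^2/8}e^{g^2/4}=(2\varepsilon/K)e^{g^2/4}.$$

(c) Consider a block $N\le n<2N$ with $N\in\{1,2,4,\dots\}$, and let $z=\varepsilon\sqrt{2N}$. By Lemma E.2, the expected supremum over this block is at most
$$\int_0^\infty2e^{-N(\beta_{2N}+v)^2/2}\,dv\le\sqrt{\frac{2\pi}N}\,e^{-y_{2N}^2/4}=\frac{2\sqrt\pi\,\varepsilon}{K^2}\min\{z,1/z\}.$$
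The values of $z$ form a geometric sequence with ratio $\sqrt2$, so the minima sum to at most $2/(1-2^{-1/2})<6.9$. Since $K\ge e$, the total is at most $9\varepsilon/K$. ∎

**Proof of Lemma B.2.** Let $\omega$ be the total length of the cells exhausted for arm $i$. Because of the reset in Step 2, $\ell'_i\ne0$ implies $i\in S'$. Hence
$$\mathbb P(i\in S(t)\mid\mathcal G_t)\ge\tfrac12\sum_ja_{ij}\ge\eta\omega/2.$$
For the first claim it thus suffices to show $\rho_t\le2\omega+2/t^2$. We may assume $D_t>0$.

*General mode.* No available $x_j$ lies in $(\xi_t-D_t,\xi_t+D_t)$. Every cell contained in $(\Phi(\xi_t-D_t),\Phi(\xi_t+D_t))$ is therefore exhausted. At most two other cells meet this interval, so $\rho_t\le\omega+2/t^2$.

*Monotone mode.* The largest available $x_j$ equals $\xi_t-D_t$. Put $v=\bar\Phi(\xi_t-D_t)\ge\rho_t$. Every cell contained in $(1-v,1)$ is exhausted. If $v<w_J$, then $\rho_t\le t^{-2}$. Otherwise some $j\le J-1$ satisfies $v/2<2^{-j}\le v$. Cells $j+1,\dots,J$ are then exhausted, so $\omega\ge2^{-j}>\rho_t/2$.

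For the second claim, let $\xi_{i,n}=\sqrt n(\mu_i-\hat\mu_{i,n})\sim\mathcal N(0,1)$. The variable $\mathbb 1\{N_i(t-1)=n\}f_n(\xi_{i,n})$ is $\mathcal F_{t-1}$-measurable. By the first claim and the tower rule, the rounds with $N_i(t-1)=n$ contribute at most
$$\mathbb E\Big[f_n(\xi_{i,n})\sum_t\mathbb 1\{N_i(t-1)=n\}\Big(\frac4\eta\mathbb 1\{i\in S(t)\}+\frac2{t^2}\Big)\Big].$$
At most one of these rounds plays arm $i$, and $\sum_{t\ge2}2/t^2\le2$. The inner sum is thus at most $4/\eta+2\le6/\eta$. Summing over $n$ finishes the proof. ∎

**Proof of Lemma B.3.** Delete $[u-b,u]$ and $[-b,0]$ from the segment $[u-D,u]$. What remains has length at least $(D-2b)^+$. We split it into three parts.

*Points above $y$.* These have total length at most $(u-y)^+$.

*Points in $(0,y]$.* These exist only if $u>b$, and they lie in $(0,\min\{u-b,y\}]$. The normal density there is at least $\phi(\min\{u-b,y\})$, and their normal mass is at most $\rho$. This gives the second term.

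*Points below $-b$.* These have total length at most $s=(D-u-b)^+$. Suppose $s>0$. Then $[u-D,u+D]\supseteq[-(s+b),s+b]$, so $\rho\ge\frac23\min\{1,s+b\}$ by Lemma E.1.

- If $s+b\ge1$, then $s\le\frac32\rho s\le\frac32\rho(\bar x-b)$, because $D\le u+\bar x$.
- If $s+b<1$, then $s\le\frac32\rho\frac s{s+b}\le\frac32\rho(1-b)\le\frac32\rho(\bar x-b)$. ∎

## Appendix D. Proofs of the Lower Bounds

### Proof of Theorem 4.2

**The instance.** Write $\kappa=k^*$. Define $z$ by $\bar\Phi(z)=1/\kappa$, and let $\nu=1/z$. By Lemma E.1, for large $\kappa_0$ and a universal $C_1$,
$$2\le\log\kappa\le z^2\le2\log\kappa,\qquad\bar\Phi(z-4\nu)\le C_1/\kappa.$$
Set $\gamma=k\nu\sqrt{M\kappa/(2C_1T)}$. All asymptotics below are for $T\to\infty$ with $\kappa,k,M$ fixed. There are two kinds of super arms.

- The *core* super arms are $S^*=[\kappa]$ and the sets $S^*\setminus\{j\}$ for $j\in S^*$. Their base arms have weight $\gamma$, mean $\nu$ and independent outcomes.
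- The other base arms form $M$ disjoint *decoy* super arms of size $k$ and have weight $1$. The means in each decoy sum to $\gamma(\kappa\nu-z+\nu)$. Its noise terms come in pairs of opposite sign, so they sum to zero.

Every super arm other than $S^*$ has gap $\gamma\nu$ or $\gamma(z-\nu)\ge\gamma\nu$. For large $T$, we have $\gamma\le1$ and $\Delta_{\max}\le1$. Initialization plays $S^*$ and each decoy once.

Call $(r(S,\boldsymbol\theta(t))-r(S^*,\boldsymbol\mu))/\gamma$ the *score* of $S$. With $n_1=k^2/\gamma^2$, a decoy played $n$ times has score
$$X_t\sqrt{n_1/n}-z+\nu.\tag{D.1}$$

**A constant-probability event.** Let $\zeta_{j,n}=\hat\mu_{j,n}-\nu$ for $j\in S^*$. Let $\mathcal E$ be the event that some $i\in S^*$ has $\zeta_{i,1}\le-z$, while $\zeta_{j,n}>-z$ for all $j\in S^*\setminus\{i\}$ and all $n\ge1$.

By Lemma E.2 with $N=2$, $\mathbb P(\exists n:\zeta_{j,n}\le-z)\le1/\kappa+e^{-z^2}\le2/\kappa$. The events for different $i$ are disjoint, so $\mathbb P(\mathcal E)\ge(1-2/\kappa)^{\kappa-1}\ge1/8$ for large $\kappa_0$.

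Let $t_1=\lceil\log^2T\rceil$. By union bounds and the law of large numbers, the following hold with probability tending to one.

1. For all $t,n\le T$ and $j\in S^*$, both $|X_t|$ and $\sqrt n|\zeta_{j,n}|$ are at most $2\sqrt{\log T}$.
2. The first $t_1$ seeds have absolute value at least $T^{-1/4}$, and at least $t_1/3$ of them are negative.
3. Fewer than $2C_1T/\kappa=Mn_1\nu^2$ seeds up to round $T$ are at least $z-4\nu$.

For large $T$, these three events and $\mathcal E$ hold together with probability at least $1/9$. We show that $S^*$ is then never played after initialization.

**The first $t_1$ sampling rounds.** Core scores are $O(\sqrt{\log T})$ in absolute value. Each decoy score has the sign of $X_t$ and absolute value $\Omega(T^{1/4}/\log T)$. So positive seeds select decoys, and negative seeds select core super arms.

Suppose $X_t<0$ and $N_i=1$. Then $\mathcal E$ gives $\theta_i<0$ and $\theta_i<\theta_j$ for every other $j\in S^*$, so $S^*\setminus\{i\}$ is selected. After these rounds, therefore, $N_i=1$ and every other arm of $S^*$ has at least $t_1/3$ observations. By item 1, in all later rounds,
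$$\sum_{j\in S^*\setminus\{i\}}|\theta_j-\nu|\le4\kappa\sqrt{3\log T/t_1}\le\nu/2.\tag{D.2}$$

**Decoys block $S^*$.** By (D.2), $\theta_j>0$ for $j\ne i$, so $S^*\setminus\{j\}$ loses to $S^*$. Thus arm $i$ can be played only through $S^*$.

While $N_i=1$, selecting $S^*$ requires $\theta_i\ge0$, and hence $X_t\ge z-\nu>0$. The score of $S^*$ is at most $X_t-z+\nu/2$. By (D.1), any decoy with at most $n_1$ plays then has a larger score. So $S^*$ cannot be selected until every decoy has more than $n_1$ plays.

**Decoys are explored slowly.** Let $n_0=n_1/(1+\nu^2)^2$, which exceeds $t_1+1$ for large $T$. By (D.2), $S^*\setminus\{i\}$ has score at least $-3\nu/2$. A decoy with at least $n_0$ plays can therefore be selected only if
$$X_t\ge\frac{z-5\nu/2}{1+\nu^2}\ge z-4\nu.$$
To exceed $n_1$ plays, each decoy needs at least $n_1-n_0-1$ such rounds. Since $\nu^2\le1/2$, this number is at least $n_1\nu^2$ for large $T$. By item 3, not all $M$ decoys can achieve this by round $T$.

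Finally, $Mk\ge m/2$ and $\nu^2\ge1/(2\log\kappa)$, so
$$\mathbb E[R(T)]\ge\frac{\gamma\nu(T-M-1)}9\ge\frac{c\sqrt{mk\kappa T}}{\log\kappa}.\qquad∎$$

### Proof of Proposition 4.3

Take the super arms $S_1=[k]$ and $S_0=\{k+1\}$, with independent outcomes and $\mu_{k+1}=0$. Draw $\mu_1,\dots,\mu_k$ independently from $\mathcal N(0,1)$, and set
$$r(S_0,\boldsymbol\theta)=\tfrac14,\qquad r(S_1,\boldsymbol\theta)=\big(\tfrac12-\max_{i\le k}|\theta_i-\mu_i|\big)^+.$$
Initialization plays each super arm once. Given these observations, $(\mu_1,\dots,\mu_k)$ is Gaussian with covariance $I/2$, so its density is at most $\pi^{-k/2}$.

Consider a second run with the same randomness, in which $r(S_1,\cdot)$ is replaced by $0$. That run never plays $S_1$ again. Its query points and samples, at most $Q+T$ in all, thus depend on $\boldsymbol\mu$ only through the initial observations.

Each of these points satisfies $\max_{i\le k}|\theta_i-\mu_i|<1/2$ with probability at most $\pi^{-k/2}$. With probability at least $1/2$, none does. The two runs then coincide, and the regret is at least $(T-2)/4$. Averaging over $\boldsymbol\mu$ shows that some fixed $\boldsymbol\mu$ has $\mathbb E[R(T)]\ge(T-2)/8$. ∎

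## Appendix E. Useful Inequalities

**Lemma E.1 (Standard Gaussian facts).** For $X\sim\mathcal N(0,1)$, $\mathbb Ee^{X^2/4}=\sqrt2$. For $v>0$,
$$\frac{v\,\phi(v)}{1+v^2}\le\bar\Phi(v)\le\min\Big\{\frac{\phi(v)}v,\ e^{-v^2/2}\Big\},\qquad\Phi(v)-\Phi(-v)\ge\tfrac23\min\{1,v\}.$$
The last inequality follows from concavity and $\Phi(1)-\Phi(-1)>2/3$.

**Lemma E.2 (Maximal inequality; Ménard and Garivier, 2017, Lemma 4).** Let $\hat\mu_n$ be the mean of the first $n$ terms of an i.i.d. $\mathcal N(\mu,1)$ sequence. For $v>0$ and integers $1\le N\le N'$,
$$\mathbb P\big(\exists n\in[N,N']:\hat\mu_n-\mu\ge v\big)\le e^{-Nv^2/2}.$$
The same bound holds for $\mu-\hat\mu_n$, and, by monotone convergence, for $N'=\infty$.
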